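# Counting Scalar Riccati Equations in Optimal and Approximate State Feedback for Finite-Horizon Graphon LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Caines solve a finite-horizon linear quadratic regulation (LQR) problem for graphon-coupled scalar subsystems with $d+1$ scalar Riccati equations, where $d$ can be taken to be the number of distinct nonzero eigenvalues. We study how far this count can be reduced for linear state feedback in their model.

For finite-rank graphons, suppose the optimal gains are computed from time and $m$ signals by a semialgebraic map. The least $m$ is the rank over $\mathbb Q$ of an explicit set of rates. If the input and state weights do not vanish on the spectrum, it equals $d+1$ for all but countably many local drifts. It can nevertheless equal one for arbitrarily large $d$.

For approximate control we allow linear combinations of $m$ functions of time with arbitrary operator coefficients. For a fixed horizon and under an explicit generic condition on the data, the least excess cost in the worst case over graphons lies between $(c/m)^m$ and $(C/m)^m$. Spectral truncation gives order $1/m$. Without the condition, either two terms are exact on every graphon, or the worst-case excess cost is $\exp(-\Theta(m\log m))$.

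## I. Introduction

Controllers for very large networks are useful only if their complexity grows slowly with the network. Under mean-field coupling, two Riccati equations determine the optimal regulator [1]. Gao and Caines [2] treat graphon couplings, with input and cost operators that are polynomials of the graphon. Their law uses one scalar Riccati equation per eigendirection and one for an auxiliary system, and they handle infinite rank by spectral truncation. Later work counts only distinct eigenvalues [3], or admits different couplings with a common invariant subspace at the price of a matrix Riccati equation [4]. Recent error bounds for spectral reduction of graphon dynamics are also governed by the first discarded eigenvalue [5].

These works give sufficient counts. To our knowledge, no lower bound on the number of equations has been given. This paper proves two results in the model of [2].

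1. For exact gains on finite-rank graphons, we determine the least number of signals when semialgebraic post-processing is free (Theorem 1). Generically it is $d+1$.
2. For gains that depend linearly on the signals, as in [2], and under the generic Assumption 1, we bound the best excess cost on every graphon from both sides by Chebyshev numbers of its spectrum (Theorem 2). In the worst case, excess cost $\varepsilon$ then requires
$$(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
signals, and this many Riccati solutions suffice. Truncation requires order $1/\varepsilon$. Theorem 3 gives the order of growth without Assumption 1.

The upper bound combines two classical ideas: approximating an analytic family by snapshots [6], and placing polynomial roots at the largest eigenvalues of a compact operator [7]. The main contribution is the lower bound. It rests on a quantitative linear independence estimate for Riccati solutions, obtained from their poles in complex time. Poles of $\tanh$ were used for qualitative identifiability of neural networks in [8].

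### Notation

A graphon is a symmetric measurable function $\mathbf A:[0,1]^2\to[-1,1]$, also viewed as an operator on $L^2[0,1]$. Its spectrum $\sigma(\mathbf A)\subset[-1,1]$ contains $0$, and its eigenvalues satisfy $\sum_\ell\lambda_\ell^2\le1$. Positive constants $c,C$ may change between occurrences. They depend on the data defined below, including the horizon, but not on the graphon or the number of terms.

## II. System Model and Optimal Control Problem

### A. Dynamics and Control Objective

The *data* are $T>0$, $\alpha_0\in\mathbb R$, and real polynomials $b,q,z$ with $q,z\ge0$ on $[-1,1]$. Put $a(\lambda)=\alpha_0+\lambda$. The dynamics and cost are
$$\dot{\mathbf x}_t=a(\mathbf A)\mathbf x_t+b(\mathbf A)\mathbf u_t,$$
$$J(\mathbf u)=\int_0^T\big(\langle\mathbf x_t,q(\mathbf A)\mathbf x_t\rangle+\|\mathbf u_t\|^2\big)dt+\langle\mathbf x_T,z(\mathbf A)\mathbf x_T\rangle .$$
For $\lambda\in[-1,1]$, let $M(t,\lambda)$ solve
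$$\dot M=2aM-b^2M^2+q,\qquad M(0,\lambda)=z(\lambda),\tag{1}$$
and define the gain $k(t,\lambda)=b(\lambda)M(t,\lambda)$. The solution is nonnegative and exists on $[0,T]$. By analytic dependence on parameters and compactness, it extends holomorphically in $\lambda$ to a fixed neighborhood of $[-1,1]$, with a bound uniform in $t\in[0,T]$.

The operator $M(t,\mathbf A)$ solves the operator Riccati equation. With $\mathbb K^*_t=k(t,\mathbf A)$, completion of squares gives
$$J(\mathbf u)-\min J=\int_0^T\|\mathbf u_t+\mathbb K^*_{T-t}\mathbf x_t\|^2dt.\tag{2}$$

### B. Explicit Gains

Introduce the polynomials
$$\Omega=a^2+b^2q,\qquad h=b^2z-a,\qquad D=\Omega-h^2=b^2(q+2az-b^2z^2),$$
and the rate $\omega=\sqrt\Omega$. Since $D=b^2\dot M(0)$, the gain $k(\cdot,\lambda)$ is constant exactly when $D(\lambda)=0$.

The function $y=b^2M-a$ satisfies $\dot y=\Omega-y^2$ and $y(0)=h$. If $D\neq0$, then $b\ne0$ and $k=(y+a)/b$. In that case $y=h/(1+ht)$ when $\omega=0$, and otherwise
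$$y=\omega\,\frac{e^{2\omega t}+\zeta}{e^{2\omega t}-\zeta},\qquad \zeta=\frac{h-\omega}{h+\omega}\in\mathbb R\setminus\{0\}.\tag{3}$$

## III. Optimal Solutions with the Fewest Equations

In this section $\mathbf A$ has finite rank and $d$ distinct nonzero eigenvalues. Arbitrary functions $r_1,\dots,r_m:[0,T]\to\mathbb R$ are said to *generate the optimal gains* if there is a semialgebraic map $\Theta$, defined on a subset of $\mathbb R^{m+1}$, such that
$$\Theta(t,r_1(t),\dots,r_m(t))=(k(t,\lambda))_{\lambda\in\sigma(\mathbf A)},\qquad t\in[0,T].$$
Thus a clock, real constants, and finitely many arithmetic operations, root extractions and comparisons are free. Let $N(\mathbf A)$ be the least such $m$. The solution in [2] gives $N(\mathbf A)\le d+1$.

**Theorem 1.** *For every finite-rank graphon,*
$$N(\mathbf A)=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\omega(\lambda):\lambda\in\sigma(\mathbf A),\ D(\lambda)\ne0\}.$$
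*The minimum is attained by solutions of scalar Riccati equations and a rational map $\Theta$.*

*Proof.* Let $n$ be the dimension on the right. The listed rates generate a free abelian group of rank $n$. Choose a basis $\mu_1,\dots,\mu_n>0$, and let
$$\dot r_j=\mu_j(1-r_j^2),\qquad r_j(0)=0.$$
Then $e^{2\mu_jt}=(1+r_j)/(1-r_j)$. Each required $e^{2\omega t}$ is a product of integer powers of these functions. By Section II-B, every gain is rational in $t,r_1,\dots,r_n$.

Conversely, suppose $m<n$ signals generate the gains. Choose rationally independent rates $\omega_1,\dots,\omega_n$ from the list. Inverting the Möbius maps in (3) shows that the curve
$$(t,e^{2\omega_1t},\dots,e^{2\omega_nt}),\qquad t\in[0,T],$$
lies in a semialgebraic image of a subset of $\mathbb R^{m+1}$. Semialgebraic maps do not increase dimension, and a semialgebraic set has the dimension of its Zariski closure [9, §2.8]. Hence a nonzero polynomial vanishes on the curve.

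Distinct monomials restrict to functions $t^je^{\nu t}$ with distinct pairs $(j,\nu)$. These are linearly independent on $[0,T]$, a contradiction. ∎

**Corollary 1.** *Fix a finite-rank $\mathbf A$ and $T,b,q,z$, with $b^2q>0$ on $\sigma(\mathbf A)$. Then $N(\mathbf A)=d+1$ for all but countably many $\alpha_0$.*

*Proof.* Each $D(\lambda)$ vanishes for at most one $\alpha_0$. As a function of $\alpha_0$, the rate $\omega(\lambda)$ is real analytic, with complex branch points $-\lambda\pm i|b(\lambda)|\sqrt{q(\lambda)}$. Under continuation along the line $\operatorname{Re}\alpha_0=-\lambda$, it is the only one of the $d+1$ rates that becomes singular. No nontrivial integer combination of the rates therefore vanishes identically. There are countably many such combinations, each with countably many real zeros. ∎

## IV. Suboptimal Solutions with $m$ Terms

### A. Feedback Laws and Their Loss

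From now on $\mathbf A$ may have any rank. For $m\ge1$, an *$m$-term law* is
$$\mathbf u_t=-\mathbb K_{T-t}\mathbf x_t,\qquad \mathbb K_t=\sum_{j=1}^m r_j(t)\,\mathbb G_j,\tag{4}$$
where $r_j\in L^2(0,T)$ and the $\mathbb G_j$ are bounded operators. Both may depend arbitrarily on the graphon and the data. The optimal and truncated laws of [2] have this form, with one term per Riccati equation.

Define the loss and its least value by
$$\mathcal E(\mathbb K)=\sup_{\|\mathbf x_0\|\le1}\big(J(\mathbf u)-\min J\big),\qquad E_m(\mathbf A)=\inf_{\mathbb K\text{ as in (4)}}\mathcal E(\mathbb K).$$
The gain error is
$$e(\mathbb K)=\sup_{\|\mathbf v\|\le1}\Big(\int_0^T\|(\mathbb K_t-\mathbb K_t^*)\mathbf v\|^2dt\Big)^{1/2}.$$
For a nonempty compact $S\subset[-1,1]$, define the width and the Chebyshev number
$$w_m(S)=\inf_{\dim V\le m}\ \max_{\lambda\in S}\operatorname{dist}(k(\cdot,\lambda),V),\qquad \tau_m(S)=\min_{\mu\in[-1,1]^m}\max_{\lambda\in S}\prod_{j=1}^m|\lambda-\mu_j|,$$
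where $V$ ranges over subspaces of $L^2(0,T)$.

The first lemma requires no bound on $\mathbb K$, so it also covers high-gain laws.

**Lemma 1.** *Let $\mathbf A$ be any compact self-adjoint operator of norm at most one. If either $e(\mathbb K)$ or $\mathcal E(\mathbb K)$ is below a constant determined by the data, then*
$$c\,e(\mathbb K)^2\le\mathcal E(\mathbb K)\le C\,e(\mathbb K)^2.$$
*In all cases, $E_m(\mathbf A)\ge c\,w_m(\sigma(\mathbf A))^2$.*

*Proof.* See the Appendix. ∎

### B. Upper Bound via Interpolation

**Proposition 1.** *For all data and every graphon, there is an $m$-term law whose signals solve (1) and whose loss is at most*
$$C^m\tau_m(\sigma(\mathbf A))^2\le(4C/m)^m.$$

*Proof.* Write $\tau=\tau_m(\sigma(\mathbf A))$. Choose distinct $\mu_1,\dots,\mu_m\in[-1,1]$ with $\prod_j|\lambda-\mu_j|\le2\tau$ on the spectrum. This is possible by continuity if $\tau>0$. If $\tau=0$, the spectrum has at most $m$ points and we include them all.

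With $\ell_j$ the Lagrange polynomials of these nodes, set
$$\mathbb K_t=\sum_{j=1}^m M(t,\mu_j)\,b(\mathbf A)\ell_j(\mathbf A).\tag{5}$$
Cauchy's estimate gives $|\partial_\lambda^mM|/m!\le C^m$. The interpolation remainder formula then yields $\sup_t\|\mathbb K_t-\mathbb K^*_t\|\le C^m\tau$. If this bound is small enough, Lemma 1 applies. Otherwise $C^m\tau\ge c$, and the zero law, whose loss is bounded by a constant, suffices.

For the last inequality, take as nodes the $m$ eigenvalues $\lambda_1,\dots,\lambda_m$ of largest modulus, padded with zeros if necessary. Every other spectral point satisfies $|\lambda-\lambda_j|\le2|\lambda_j|$. By the arithmetic–geometric mean inequality, $\tau^2\le4^m\prod_j\lambda_j^2\le(4/m)^m$. ∎

### C. Lower Bound via Poles in Complex Time

Call $\lambda_*\in(-1,1)$ *regular* if
$$D(\lambda_*)\ne0,\qquad\Omega(\lambda_*)>0,\qquad(\Omega'(\lambda_*),h'(\lambda_*))\ne(0,0).$$
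Constants in this subsection may also depend on $\lambda_*$.

We use the two-constants theorem [10, §4.3] in the following form. Let $f$ be holomorphic with $|f|\le B$ in a bounded domain $U$, and let $|f|\le\beta\le B$ on a segment $\Sigma\subset U$. Then
$$|f(s)|\le\beta^\theta B^{1-\theta}\tag{6}$$
whenever the harmonic measure of $\Sigma$ at $s$, relative to $U\setminus\Sigma$, is at least $\theta$. One $\theta>0$ works on any given compact subset of $U$.

**Lemma 2.** *Let $\lambda_*$ be regular. There are an interval $I=[\lambda_*-\rho,\lambda_*+\rho]\subset(-1,1)$ and $c>0$ such that, for all $n\ge1$, distinct $\lambda_0,\dots,\lambda_n\in I$ and real $\xi_0,\dots,\xi_n$,*
$$\Big\|\sum_{j=0}^n\xi_jk(\cdot,\lambda_j)\Big\|_{L^2(0,T)}\ge c^n\max_j\Big(|\xi_j|\prod_{i\ne j}|\lambda_j-\lambda_i|\Big).$$

*Proof.* The combination has a cluster of $n+1$ poles. We show that the rational principal part at this cluster controls the whole function, and then transfer a lower bound to $[0,T]$.

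*Step 1: a pole as a coordinate.* Near $\lambda_*$, choose holomorphic branches of $\omega$ and $\log\zeta$. By (3), the poles of $y$ in $t$ are
$$p_\nu(\lambda)=\frac{\log\zeta(\lambda)+2\pi i\nu}{2\omega(\lambda)},\qquad\nu\in\mathbb Z,$$
and $y=\omega\coth(\omega(t-p_\nu))$ for each $\nu$.

Suppose $p_0'(\lambda_*)=p_1'(\lambda_*)=0$. Then $p_1-p_0=\pi i/\omega$ gives $\omega'(\lambda_*)=0$, and $h=-\omega\coth(\omega p_0)$ gives $h'(\lambda_*)=0$. This contradicts regularity. Hence one of $p_0,p_1$, denoted $p$, has a holomorphic local inverse $\lambda(s)$ near $p_*=p(\lambda_*)$. Set
$$G(t,s)=b\,k(t,\lambda(s))=\omega\coth(\omega(t-s))+a,$$
where $a,b,\omega$ are evaluated at $\lambda(s)$.

Write $\Gamma_r$ for the circle of radius $r$ about $p_*$, and put $r_0=\pi/(2\omega(\lambda_*))$. The poles of $G(\cdot,p_*)$ form a discrete set that misses $[0,T]\cup\Gamma_{r_0}$. Choose a bounded domain $U\supset[0,T]\cup\Gamma_{r_0}$ whose closure also misses them. Next choose $0<r<r_0/2$ so small that:

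- $\lambda(s)$ is holomorphic, with $b(\lambda(s))\neq0$, near $|s-p_*|\le r$;
- $G$ is holomorphic near $\overline U\times\{|s-p_*|\le r\}$;
- for those $s$, the only pole of $G(\cdot,s)$ in $|t-p_*|\le r_0$ is $t=s$, with residue one.

Finally choose $\rho$ so that $\lambda(s)$ inverts $p$ on $I$ and $|p-p_*|\le r/2$ there. None of these choices depends on $n$. Since $\lambda(s)$ is Lipschitz, the points $s_j=p(\lambda_j)$ satisfy $|s_i-s_j|\ge c|\lambda_i-\lambda_j|$.

*Step 2: the principal part.* Put $\gamma_j=\xi_j/b(\lambda_j)$ and
$$f(t)=\sum_j\gamma_jG(t,s_j),\qquad R(s)=\sum_j\frac{\gamma_j}{s-s_j}=\frac{P(s)}{\prod_j(s-s_j)} .$$
Here $f$ is the function to be estimated and $P$ is a polynomial. Let $F=\max_{\Gamma_{r_0}}|f|$. For $s\in\Gamma_{2r_0}$, the residue theorem gives
$$R(s)=\frac1{2\pi i}\oint_{\Gamma_{r_0}}\frac{f(t)}{s-t}\,dt,$$
so $|R(s)|\le F$. By the maximum principle, $|P|\le(3r_0)^{n+1}F$ inside $\Gamma_{2r_0}$. Evaluating at $s_j$ and on $\Gamma_r$ gives
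$$|\gamma_j|\prod_{i\ne j}|s_j-s_i|\le(3r_0)^{n+1}F,\qquad \max_{\Gamma_r}|R|\le(6r_0/r)^{n+1}F.\tag{7}$$

A second use of the residue theorem recovers $f$ from $R$:
$$f(t)=\frac1{2\pi i}\oint_{\Gamma_r}G(t,s)R(s)\,ds,\qquad t\in U.$$
With (7), this yields
$$\sup_U|f|\le C^nF.\tag{8}$$

*Step 3: return to real time.* By (6) and (8),
$$F\le\big(\max_{[0,T]}|f|\big)^\theta(C^nF)^{1-\theta},$$
with $\theta>0$ independent of $n$. Thus $\max_{[0,T]}|f|\ge c^nF$. Cauchy's estimate and (8) give $|f'|\le C^nF$ on $[0,T]$. So $|f|$ is at least half its maximum on a subinterval of length at least $c^n$, and $\|f\|_{L^2(0,T)}\ge c^nF$. The first inequality in (7) completes the proof. ∎

**Proposition 2.** *For $I$ as in Lemma 2 and every nonempty compact $S\subset I$, we have $w_m(S)\ge c^m\tau_m(S)$.*

*Proof.* If $S$ has at most $m$ points, then $\tau_m(S)=0$. Otherwise choose $\lambda_0,\dots,\lambda_m\in S$ maximizing $\prod_{i<j}|\lambda_i-\lambda_j|$. For each $j$, maximality gives
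$$\prod_{i\ne j}|\lambda_j-\lambda_i|=\max_{\lambda\in S}\prod_{i\ne j}|\lambda-\lambda_i|\ge\tau_m(S).$$
If $\dim V\le m$, some $f=\sum_j\xi_jk(\cdot,\lambda_j)$ with $\max_j|\xi_j|=1$ is orthogonal to $V$. By Lemma 2,
$$c^m\tau_m(S)\le\|f\|=\operatorname{dist}(f,V)\le(m+1)\max_j\operatorname{dist}(k(\cdot,\lambda_j),V).$$
The factor $m+1\le2^m$ is absorbed into $c^m$. ∎

We also record that if $S$ contains $m+1$ points at mutual distance at least $\eta$, then
$$\tau_m(S)\ge m!\,(\eta/2)^m.\tag{9}$$
Indeed, order the points as $\lambda_0<\dots<\lambda_m$. Every monic $P$ of degree $m$ satisfies $1=\sum_jP(\lambda_j)/\prod_{i\ne j}(\lambda_j-\lambda_i)$, and the $j$th denominator has modulus at least $\eta^mj!(m-j)!$.

### D. Graphons with Prescribed Eigenvalues

**Lemma 3.** *Any $n$ numbers in $(0,1/(15\sqrt n)]$ are among the eigenvalues of a graphon whose operator norm is the largest of them.*

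*Proof.* The Rudin–Shapiro signs $\chi_j=\pm1$ satisfy $|\sum_{j=1}^N\chi_je^{ijx}|\le5\sqrt N$ for all $N$ and real $x$ [11]. After a global sign change, at least $n$ of $\chi_1,\dots,\chi_{2n}$ are positive. Choose a nonincreasing sequence $v_1,\dots,v_{2n}$ from the prescribed numbers, with repetitions, so that each number occurs at an index with $\chi_j=1$. Define
$$\mathbf A(x,x')=2\sum_{j=1}^{2n}\chi_jv_j\cos 2\pi j(x-x').\tag{10}$$
Its nonzero eigenvalues are the $\chi_jv_j$. Summation by parts gives $|\mathbf A(x,x')|\le10\sqrt{2n}\,v_1\le1$. ∎

### E. Optimal Rates

**Assumption 1.** The point $0$ is regular.

The assumption holds for generic data. For example, it holds when $b$ and $z$ are constants, $q(0)>0$, and the auxiliary gain $k(\cdot,0)$ is not constant in time, since then $h'=-1$.

For comparison, the *truncated law* of [2] with $m$ equations uses the optimal gain on the eigenspaces of the $m-1$ distinct eigenvalues of largest modulus, and $k(\cdot,0)$ elsewhere.

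**Theorem 2.** *Under Assumption 1, there are $c,C>0$ and an integer $m_0$, depending only on the data, such that the following hold for all $m\ge1$.*

*(a) For every graphon,*
$$c^m\,\tau_{m+m_0}(\sigma(\mathbf A))^2\le E_m(\mathbf A)\le C^m\,\tau_m(\sigma(\mathbf A))^2.$$

*(b) In the worst case,*
$$(c/m)^m\le\sup_{\mathbf A}E_m(\mathbf A)\le(C/m)^m.$$

*(c) The worst-case loss of the truncated law with $m$ equations lies between $c/m$ and $C/m$.*

*The upper bounds in (a) and (b) are achieved with signals that solve (1).*

*Proof.* The upper bounds in (a) and (b) are Proposition 1. Let $I=[-\rho,\rho]$ be given by Lemma 2, and put $S=\sigma(\mathbf A)\cap I$. Lemma 1 and Proposition 2 give
$$E_m(\mathbf A)\ge c^m\tau_m(S)^2.\tag{11}$$

(a) At most $m_0=\lfloor\rho^{-2}\rfloor$ eigenvalues lie outside $I$. Adding a root at each of them, and further roots at $0$ if needed, shows that $\tau_{m+m_0}(\sigma(\mathbf A))\le2^{m_0}\tau_m(S)$. Now apply (11).

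(b) Apply Lemma 3 to the numbers $j\eta$, $1\le j\le m+1$, where $\eta=\rho/(15(m+1)^{3/2})$. By (9) and $m!\ge(m/e)^m$, we have $\tau_m(S)\ge(c/\sqrt m)^m$. Now apply (11).

(c) Discarded eigenvalues have modulus at most $m^{-1/2}$, so $e(\mathbb K)\le C/\sqrt m$. Lemma 1 gives the upper bound for large $m$. For the remaining $m$, the gains, and hence the loss, are uniformly bounded.

Conversely, take a graphon with $m$ distinct eigenvalues in $[\rho/(30\sqrt m),\rho/(15\sqrt m)]$. One of them, $\lambda$, is discarded. Lemma 2 with $n=1$ gives
$$e(\mathbb K)\ge\|k(\cdot,\lambda)-k(\cdot,0)\|\ge c/\sqrt m,$$
and Lemma 1 gives $\mathcal E(\mathbb K)\ge c\min\{1,e(\mathbb K)^2\}\ge c/m$. ∎

By (b), $-\log\sup_{\mathbf A}E_m=m\log m+O(m)$. Inverting this relation gives the count stated in the Introduction.

To treat all data, call them *degenerate* if $D\equiv0$, or if $\Omega$ and $h$ are both constant.

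**Theorem 3.** *For degenerate data, $E_2(\mathbf A)=0$ on every graphon. For all other data and all $m\ge1$,*
$$(m+1)^{-Cm}\le\sup_{\mathbf A}E_m(\mathbf A)\le(C/m)^m.$$

*Proof.* If $D\equiv0$, the optimal gain is constant in time. If $\Omega,h$ are constant and $D\ne0$, then $b$ is constant, because $b^2$ divides $D$. Also $y$ does not depend on $\lambda$, so $\mathbb K_t^*=(y(t)\mathbb I+a(\mathbf A))/b$ has two terms.

For other data, the upper bound is Proposition 1. Since $\Omega\ge a^2$, all but finitely many points of $(-1,1)$ are regular. Fix an interval $I\subset(0,1)$ as in Lemma 2, and take $2m$ equally spaced points $\lambda_j$ spanning $I$. We move these points toward zero by analytic continuation.

Define the $2m\times2m$ matrix
$$H_{ij}(s)=\int_0^Tk(t,s\lambda_i)\,k(t,s\lambda_j)\,dt.$$
Its entries are holomorphic and uniformly bounded on a fixed bounded convex neighborhood $U$ of $[0,1]$. Hence $|\det H|\le e^{Cm^2}$ on $U$. Equal spacing gives $\prod_{i\ne j}|\lambda_j-\lambda_i|\ge c^m$. By Lemma 2, every eigenvalue of $H(1)$ is at least $c^m$, so $\det H(1)\ge e^{-Cm^2}$.

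Put $\delta=1/(15\sqrt{2m})$. The harmonic measure of $[0,\delta]$ at $1$, relative to $U\setminus[0,\delta]$, is at least $c/\log(m+1)$. To see this, consider the Green potential in $U$ of the uniform probability measure on $[0,\delta]$. It is harmonic off that segment, vanishes on $\partial U$, is at most $\log(C/\delta)$, and is at least $c$ at $1$. The maximum principle gives the claim.

By (6), some $s\in[0,\delta]$ satisfies
$$\det H(s)\ge\exp(-Cm^2\log(m+1)).$$
Here $s\ne0$, since $H(0)$ is singular. Let $g_1\ge\dots\ge g_{2m}$ be the eigenvalues of the Gram matrix $H(s)$. As $g_1\le Cm$, we have $\det H(s)\le(Cm)^mg_{m+1}^m$, and so $g_{m+1}\ge(m+1)^{-Cm}$.

For every $V$ of dimension at most $m$, the singular value decomposition gives
$$\sum_j\operatorname{dist}(k(\cdot,s\lambda_j),V)^2\ge g_{m+1}.$$
By Lemma 3, the numbers $s\lambda_j$ are eigenvalues of one graphon. Lemma 1 gives $E_m\ge c\,g_{m+1}/(2m)$ for that graphon. ∎

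## V. Discussion

The lower bounds of Section IV allow each subsystem to observe the entire state, and the signals may come from any source. Conversely, the law (5) need not have low rank. It reduces the number of Riccati equations, but we claim no reduction in the number of state aggregates.

A restriction on post-processing is necessary for approximate control, since polynomials in time approximate the gains arbitrarily well. The lower bounds do extend to polynomial post-processing of fixed degree: a gain of degree $p$ in $m$ signals is a $\binom{m+p}{p}$-term law.

We do not determine the exponential constants in Theorem 2, or the leading coefficient of $m\log m$ when Assumption 1 fails. Open-loop controls and controllers with memory are outside the model.

## VI. Examples

**1) The data of [2, Section VII].** Let $\alpha_0=2$, $b=1+\lambda/2$ and $q=z=(1-\lambda)^2$. Then
$$\omega(\lambda)=\tfrac12(2+\lambda)\sqrt{4+(1-\lambda)^2}.$$
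Since $D(0)=4$, $\Omega(0)=5$ and $\Omega'(0)=3$, Assumption 1 holds.

The graphon $\cos2\pi(x-x')$ has spectrum $\{0,\frac12\}$. Both gains are nonconstant, and the rates are $\sqrt5$ and $5\sqrt{17}/8$. By Theorem 1, both equations used in [2] are necessary.

Now take $\lambda=(2-10s)/(1-5s^2)$ with $s$ rational and close to $1/5$. Then $4+(1-\lambda)^2=5(1-s\lambda)^2$, so $\omega(\lambda)\in\mathbb Q\sqrt5$. For any $d$, choose distinct nonzero values $\lambda_1,\dots,\lambda_d$ of this form with $\sum_j|\lambda_j|\le\frac12$. The graphon $2\sum_j\lambda_j\cos2\pi j(x-x')$ has $N(\mathbf A)=1$. One Riccati equation thus replaces $d+1$ with no loss.

**2) Power-law spectra.** For $\gamma>\frac12$ and small $\kappa>0$, the infinite series (10) with $v_j=\kappa j^{-\gamma}$ converges uniformly to a graphon, by summation by parts. Placing roots at its first $m$ distinct eigenvalues gives $\tau_m\le(2\kappa)^m(m!)^{-\gamma}$. Its first $m+1$ distinct eigenvalues are separated by at least $\kappa\gamma(m+1)^{-\gamma-1}$, so (9) applies. Under Assumption 1, Theorem 2(a) gives
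$$\log E_m(\mathbf A)=-2\gamma\,m\log m+O(m),$$
where the implied constant also depends on $\gamma$ and $\kappa$.

**3) Assumption 1 cannot be dropped from Theorem 2.** Let $\alpha_0=0$, $b=1$, $q=1-\lambda^2$ and $z=2+\lambda+\lambda^2$. Then $\Omega=1$ and $h=2+\lambda^2$, so the data are not degenerate. However, $k(t,\lambda)-\lambda$ is an analytic function of $\lambda^2$. Interpolating in $\lambda^2$ at $m-1$ nodes, as in Proposition 1, and adding one constant term gives $\sup_{\mathbf A}E_m\le(C/m^2)^m$.

**4) The horizon must be fixed.** Let $\alpha_0=0$, $b=1$, $q=\lambda^2$ and $z=0$. Every point of $(0,1)$ is regular. Rescaling time shows that $E_m(\mathbf A)$ at horizon $T$ equals $T^{-1}E_m(T\mathbf A)$ at horizon one.

Take $T=15\sqrt{m+1}$, and fix an interval $I\subset(0,1)$ from Lemma 2 for horizon one. By Lemma 3, some graphon satisfies $\|T\mathbf A\|\le1$, with $\sigma(T\mathbf A)$ containing $m+1$ equally spaced points spanning $I$. Lemma 1, Proposition 2 and (9) give $E_m(\mathbf A)\ge c^m$ at horizon $T$, with $c$ absolute. For these data, superexponential decay is therefore not uniform in $T$.

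## Appendix: Proof of Lemma 1

Write $\|\cdot\|_T$ for the norm of $L^2(0,T;L^2[0,1])$. Suppose an operator family satisfies $\|\mathbb S_\cdot\mathbf v\|_T\le\eta\|\mathbf v\|$ for every constant vector $\mathbf v$. For an absolutely continuous path $\mathbf v_t$, Minkowski's inequality gives
$$\|\mathbb S_\cdot\mathbf v_\cdot\|_T\le\eta\Big(\|\mathbf v_0\|+\int_0^T\|\dot{\mathbf v}_s\|\,ds\Big).\tag{12}$$

Put $\mathbb D_t=\mathbb K_{T-t}-\mathbb K^*_{T-t}$ and $\mathbb F_t=a(\mathbf A)-b(\mathbf A)\mathbb K^*_{T-t}$, so that $\|\mathbb F_t\|\le C$. The closed loop is
$$\dot{\mathbf x}_t=(\mathbb F_t-b(\mathbf A)\mathbb D_t)\mathbf x_t.$$
Its generator is square integrable in operator norm. Hence its transition operator $\Phi_t$ exists and is invertible, and all norms below are finite. By (2),
$$\mathcal E(\mathbb K)^{1/2}=\sup_{\|\mathbf v\|\le1}\|\mathbb D_\cdot\Phi_\cdot\mathbf v\|_T.$$

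Suppose first that $e=e(\mathbb K)$ is small. Gronwall's inequality gives $\int_0^T\|\dot{\mathbf x}_t\|dt\le C(\|\mathbf x_0\|+\|\mathbb D\mathbf x\|_T)$. By (12),
$$\|\mathbb D\mathbf x\|_T\le Ce\,(\|\mathbf x_0\|+\|\mathbb D\mathbf x\|_T).$$
Absorbing the last term yields $\mathcal E(\mathbb K)\le Ce^2$.

Suppose next that $\mathcal E=\mathcal E(\mathbb K)$ is small. Let $\Psi_t$ be the transition operator of $\mathbb F_t$. Both $\Psi_t$ and its inverse have norm at most $C$, and
$$\Psi_t^{-1}\Phi_t\mathbf v=\mathbf v-\int_0^t\Psi_s^{-1}b(\mathbf A)\mathbb D_s\Phi_s\mathbf v\,ds.$$
Thus $\|\Psi_t^{-1}\Phi_t-\mathbb I\|\le C\sqrt{\mathcal E}$, which implies $\|\Phi_t^{-1}\|\le C$.

Apply (12) with $\mathbb S_t=\mathbb D_t\Phi_t$ and $\mathbf v_t=\Phi_t^{-1}\mathbf v$. Since $\dot{\mathbf v}_t=-\Phi_t^{-1}(\mathbb F_t-b(\mathbf A)\mathbb D_t)\mathbf v$, we obtain
$$\|\mathbb D_\cdot\mathbf v\|_T\le C\sqrt{\mathcal E}\,(\|\mathbf v\|+\|\mathbb D_\cdot\mathbf v\|_T).$$
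Absorbing again gives $e^2\le C\mathcal E$. Smallness of either quantity therefore implies smallness of the other, and both inequalities hold.

Finally, let $\mathbb K$ have the form (4), and put $V=\operatorname{span}\{r_1,\dots,r_m\}$. For a unit eigenfunction $\mathbf f$ with eigenvalue $\lambda$, the function $t\mapsto\langle\mathbf f,\mathbb K_t\mathbf f\rangle$ lies in $V$. Hence $e(\mathbb K)\ge\operatorname{dist}(k(\cdot,\lambda),V)$. The eigenvalues are dense in $\sigma(\mathbf A)$, so $e(\mathbb K)\ge w_m(\sigma(\mathbf A))$. Since $w_m\le C$,
$$\mathcal E(\mathbb K)\ge c\min\{1,e(\mathbb K)^2\}\ge c\,w_m(\sigma(\mathbf A))^2.\qquad∎$$
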